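# A pathwise proof of the convergence of perturbed Bayesian inference

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Gerber and Heine that perturbed posterior distributions, computed online from a fixed number of particles, concentrate almost surely on the Kullback–Leibler minimizer \(\theta_\star\) at rate \(\log(t)^{(1+\varepsilon)/2}t^{-1/2}\). The proof uses Taylor's formula, the law of large numbers and the Borel–Cantelli lemmas, and it dispenses with three of the seven original assumptions. Like the original proof, it uses that \(\theta_\star\) is a well-separated minimizer. This property is missing from the original statement. We show that it is automatic for well-specified models, that it can fail for misspecified ones, and that the statement is false for every model in which it fails.

**Keywords:** almost sure convergence, Bayesian inference, misspecified models, online inference

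## 1 Introduction

Perturbed Bayesian inference was proposed by Gerber and Heine (2018), henceforth GH, for estimating a parameter from a data stream at a bounded cost per observation. The stream is cut into blocks of geometrically increasing length. Within a block, finitely many particles are weighted by Bayes' rule, which defines the perturbed posterior distribution (PPD). Between blocks, the particles are redistributed around their weighted mean in a ball whose radius decays essentially geometrically. An auxiliary particle system searches the whole parameter space and resets the main system when the two disagree.

Theorem 1 of GH gives the almost sure convergence rate of the PPDs. Its proof occupies most of a supplement of more than thirty pages. Our purpose is to replace it by a short and elementary argument.

### 1.1 Summary of the main results

Theorem 1 below has the same rate as the theorem of GH and the same form of lower bound on the number of particles, and it covers both of their auxiliary estimators. It does not need their exponential moment condition A3, their testing condition A4, or their condition A7 on the maximum likelihood estimator.

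The key observation is that the radius of the main system has a deterministic lower bound, whatever the history of resets, and that the noise in the log-likelihood is almost surely negligible at that scale. Hence, from some block onwards, a particle close to \(\theta_\star\) always outweighs a distant one. The rest is a deterministic induction: once the auxiliary system has found \(\theta_\star\) it never loses it, and the main system is then reset at most once.

We state explicitly two hypotheses that the proof in GH uses but their statement omits. One is the separation condition (S) of Section 3.1. The other concerns the location of the particles averaged in Condition C4 (Remark 1). Proposition 1 shows that (S) excludes no model for which the original statement is true.

### 1.2 Related approaches

The closest work is GH, whose numbering we follow. A revised version was published as Gerber and Heine (2021); our comparisons and our comments on hypotheses concern the preprint only. Gerber and Douc (2022) prove consistency in probability for a different online scheme.

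GH bound the probability of an error in each block, using the tests of Kleijn and van der Vaart (2012) and an expansion around the maximum likelihood estimator. They then solve a recursion for the error probability of the auxiliary system, and sum over the starting times and lengths of the excursions between resets. None of these steps is needed here.

We retain from GH the use of the grid, the splitting of a weighted mean into near and far parts, the overlapping balls argument for C4, the lower bound on the Student density, and the final telescoping sum. All of these are proved below. Our Lemma S2 is the classical expansion of the log-likelihood (van der Vaart, 1998, Section 5.6). Our Lemma S3 is a Chernoff bound with a fractional power of the likelihood ratio, a device used for misspecified models by Kleijn and van der Vaart (2006).

### 1.3 Set-up and preliminaries

The observations \((Y_t)_{t\ge1}\) take values in \(\mathcal Y\) and have common density \(f_\star\) with respect to a \(\sigma\)-finite measure. The model \(\{f_\theta,\ \theta\in\mathbb R^d\}\) consists of strictly positive probability densities with respect to that measure, jointly measurable in \((\theta,y)\).

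**Assumption A1.** The function \(\mathrm{KL}(\theta)=\mathbb E[\log (f_\star/f_\theta)(Y_1)]\) is finite and has a unique minimizer \(\theta_\star\).

### 1.4 Additional notation and outline of the paper

We write \(\|\cdot\|\) for the maximum norm of a vector and for the spectral norm of a matrix, and \(B_r(x)\) for the closed ball with centre \(x\) and radius \(r\). Let \(K\) be the largest integer with \(K^d\le N\). A family of points *fills* a ball if it meets each of the \(K^d\) equal cubes into which the ball is partitioned. We write \(u_p\asymp v_p\) if \(u_p/v_p\) is bounded above and away from zero.

Section 2 recalls the algorithm, Section 3 states the results and Section 4 concludes. Supplementary Material A contains the whole proof of Theorem 1. Supplementary Material B concerns the role of (S) and is not used in that proof.

## 2 Perturbed Bayesian inference

### 2.1 Algorithm description

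Fix positive integers \(N,M,t_1\) and real numbers \(\kappa\in(0,1)\), \(\varepsilon,\epsilon_0,\beta>0\) and \(\varrho>2\). Let \(t_0=0\), \(c_0=1\) and, for \(p\ge1\),
\[
t_p=t_{p-1}+\big(\lceil(\kappa^{-2}-1)t_{p-1}\rceil\vee t_1\big),
\]
\[
\epsilon_p=\epsilon_0\Big(1\wedge\frac{\varrho\log(p+1)}{p}\Big)^{\frac1{d+\beta}},\qquad
c_p=\Big(\frac{1+\kappa}{2\kappa}\Big)^p\wedge p^{\frac{1+\varepsilon}2}.
\]
Block \(p\) consists of the times \(t_{p-1}<t\le t_p\). We index by \(p\) the quantities that GH index by \(t_p\).

**Algorithm 1.** Start from main particles \(\theta_0^{1:N}\) and auxiliary particles \(\vartheta_0^{1:(N+M)}\). Let \(\bar\vartheta_0\) be the average of the latter, and let \(q_0=0\) and \(\xi_0=1\). For \(p=1,2,\dots\):

1. For each \(t\) in block \(p\), output the probability measure
\[
\tilde\pi_t^N\propto\sum_{n=1}^N\Big(\prod_{s=t_{p-1}+1}^t f_{\theta^n_{p-1}}(Y_s)\Big)\delta_{\theta_{p-1}^n}.
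\]
2. Compute an estimate \(\bar\theta_p\) from the main particles and an estimate \(\bar\vartheta_p\) from the auxiliary particles.
3. If \(\|\bar\theta_p-\bar\vartheta_p\|\le2\epsilon_p\), set
\[
q_p=q_{p-1}+1,\qquad \xi_p=\kappa\,(c_{q_p}/c_{q_p-1})\,\xi_{p-1},\qquad\hat\theta_p=\bar\theta_p.
\]
Otherwise *reset* at \(p\): set \(q_p=1\), \(\xi_p=\epsilon_p\) and \(\hat\theta_p=\bar\vartheta_p\).
4. Generate new particles \(\theta_p^{1:N}\) and \(\vartheta_p^{1:(N+M)}\).

The *particles of block \(p\)* are the points \(\theta_{p-1}^n\) and \(\vartheta_{p-1}^n\). The *weight* of such a particle \(\theta\) is \(w_p(\theta)=\prod_{s=t_{p-1}+1}^{t_p}f_\theta(Y_s)\).

### 2.2 Conditions on the supports and the point estimates

Steps 2 and 4 are subject to the following conditions. GH also bound the number of particles per cube, which we do not need.

**Condition C1.** The points \(\theta_p^{1:N}\) are independent of \((Y_s)_{s>t_p}\). They lie in \(B_{\xi_p}(\hat\theta_p)\) and fill this ball.

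**Condition C2.** The points \(\vartheta_p^{1:(N+M)}\) are independent of \((Y_s)_{s>t_p}\), and the first \(N\) of them fill \(B_{\epsilon_p}(\bar\vartheta_p)\). Given the past, \(\vartheta_p^{N+1}\) has the Student distribution \(t_\nu(g(\bar\vartheta_p),\Sigma_p)\). Here \(\nu>0\), the function \(g\) is bounded and measurable, and the positive definite matrices \(\Sigma_p\) satisfy
\[
\gamma_p^2\le\|\Sigma_p\|\le C,\qquad\|\Sigma_p\|\,\|\Sigma_p^{-1}\|\le C,
\]
for a constant \(C\) and positive numbers \(\gamma_p\) with \(\gamma_p^{-\nu}\epsilon_p^\beta\to0\).

**Condition C3.** The estimate \(\bar\theta_p\) is the mean of \(\tilde\pi^N_{t_p}\).

**Condition C4\*.** The estimate \(\bar\vartheta_p\) is an auxiliary particle of block \(p\) with maximal weight.

**Condition C4.** Fix \(\Delta\in(0,1)\) and positive constants \(a_n\) and \(\tilde a_n(J)\). Define the probability measure
\[
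\mu_p\propto\sum_{n=1}^{N+M}a_n\,w_p(\vartheta_{p-1}^n)\,\delta_{\vartheta_{p-1}^n}.
\]
If \(\mu_p\big(B_{(1+\kappa)\epsilon_{p-1}}(\bar\vartheta_{p-1})\big)\le\Delta\), then \(\bar\vartheta_p\) is as in C4\*. Otherwise \(\bar\vartheta_p\) is the mean of the probability measure
\[
\mu'_p\propto\sum_{n\in\{1,\dots,N\}\cup J}\tilde a_n(J)\,w_p(\vartheta_{p-1}^n)\,\delta_{\vartheta_{p-1}^n},
\]
where \(J\) is the set of \(n>N\) with \(\vartheta_{p-1}^n\in B_{(1+2\kappa)\epsilon_{p-1}}(\bar\vartheta_{p-1})\). For \(p\ge2\), the first \(N\) auxiliary particles are understood to lie in this last ball.

**Remark 1.** GH choose particular constants \(a_n\) and \(\tilde a_n(J)\), but only their positivity matters here. The last sentence of C4 is automatic when \(N=K^d\). GH use it for all \(N\), in their Section S2 and their inequality (S.15). Some such restriction is needed, since otherwise a single remote particle could move the mean of \(\mu_p'\) arbitrarily far.

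## 3 Convergence results

### 3.1 Assumptions

Besides A1, the proof uses the following three assumptions of GH.

**Assumption A2.** The observations are i.i.d.

**Assumption A5.** For each \(y\), the function \(l_\theta(y)=\log f_\theta(y)\) is of class \(C^3\) in \(\theta\) on a neighbourhood \(U\) of \(\theta_\star\). Almost surely, the third partial derivatives of \(l_\theta(Y_1)\) are bounded in absolute value on \(U\) by an integrable variable \(m(Y_1)\). The matrix \(\mathbb E[\dot l_{\theta_\star}(Y_1)\dot l_{\theta_\star}(Y_1)^T]\) exists and is invertible, and \(V=-\mathbb E[\ddot l_{\theta_\star}(Y_1)]\) is positive definite.

**Assumption A6.** As \(t\to\infty\), \(\sup_\theta\big|t^{-1}\sum_{s\le t}l_\theta(Y_s)-\mathbb E[l_\theta(Y_1)]\big|\to0\) in probability.

The minimizer is *well separated* if
\[
\inf_{\|\theta-\theta_\star\|>\delta}\mathrm{KL}(\theta)>\mathrm{KL}(\theta_\star)\qquad\text{for every }\delta>0.\tag{S}
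\]
GH use this property in the proof of their Lemma S3 (their Section S8.3.2), where they treat it as a consequence of A1 and A5.

The remaining assumptions of GH appear only in Proposition 1.

**Assumption A3.** On a neighbourhood of \(\theta_\star\), we have \(\mathbb E[(f_\theta/f_{\theta_\star})(Y_1)]<\infty\), and \(\theta\mapsto l_\theta(Y_1)\) has a Lipschitz constant with a finite exponential moment.

**Assumption A4.** For each \(\delta>0\) there are tests \(\phi_t=\phi_t(Y_1,\dots,Y_t)\in\{0,1\}\) such that
\[
\mathbb E[\phi_t]\to0,\qquad\sup_{\|\theta-\theta_\star\|\ge\delta}\mathbb E\Big[(1-\phi_t)\prod_{s\le t}\frac{f_\theta}{f_{\theta_\star}}(Y_s)\Big]\to0.
\]

**Assumption A7.** The maximum likelihood estimator over some closed ball with \(\theta_\star\) in its interior is \(\sqrt t\)-consistent.

### 3.2 Convergence rate of perturbed posterior distributions

Let \(\lambda\) be the smallest eigenvalue of \(V\), let \(\Lambda\) be \(d\) times its largest eigenvalue, and set
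\[
L_\star=6\sqrt{\Lambda/\lambda}.
\]
This constant depends only on the model and on \(f_\star\).

**Theorem 1.** *Assume A1, A2, A5, A6 and (S). Suppose that C1–C3 and either C4 or C4\* hold, and that*
\[
N\ge\big(2\inf\{k\in\mathbb N:\ k>\kappa^{-1}L_\star\}\big)^d.
\]
*Then, almost surely,*
\[
\max_{\theta\in\operatorname{supp}\tilde\pi_t^N}\|\theta-\theta_\star\|=O\big(\log(t)^{\frac{1+\varepsilon}2}t^{-1/2}\big).
\]
*In particular, for every sequence \(M_t\to\infty\),*
\[
\tilde\pi_t^N\big(\|\theta-\theta_\star\|\ge M_t\log(t)^{\frac{1+\varepsilon}2}t^{-1/2}\big)\to0\qquad\text{almost surely.}
\]

The mean of \(\tilde\pi^N_t\) therefore converges at the same rate. If the particles include the centres of the cubes, as in Theorem 2 of GH, the factor 2 in the bound on \(N\) can be dropped, because it then disappears from (S.3) below.

### 3.3 The separation condition

**Proposition 1.** *Assume A1 and A2.*

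1. *If \(f_{\theta_\star}=f_\star\), then A4 implies (S).*
2. *Suppose that A5 holds and (S) fails. For every \(\kappa\) and every \(N\ge2^d\), there is an instance of Algorithm 1 satisfying C1–C3 and C4\* such that, almost surely, \(\tilde\pi_t^N\) gives no mass to a fixed neighbourhood of \(\theta_\star\) for infinitely many \(t\).*
3. *There is a model that satisfies A1–A7 but not (S).*

Thus, for a model satisfying A1–A7, the assertion of Theorem 1 of GH holds if and only if (S) does.

## 4 Conclusion

The convergence of perturbed Bayesian inference follows from one almost sure comparison of weights, Lemma S4, which serves both particle systems and both auxiliary estimators. The logarithmic factor in the rate is what makes the series \(\sum_pp^{-1-\varepsilon}\) behind this comparison converge. Our argument treats \(M\) and \(N\) as fixed, and does not address the separate uniformity result in Theorem 3 of GH.

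---

# Supplementary Material A: Proofs

## S1 Additional notation

Translate the parameter so that \(\theta_\star=0\), and write \(B_r=B_r(0)\). The letter \(C\) denotes positive finite constants that do not depend on \(p\) and may change from line to line. Put
\[
\alpha=\frac{1+\varepsilon}2,\qquad r_p=p^\alpha\kappa^p,\qquad\tau_p=t_p-t_{p-1}.
\]
Since \(0\le t_p-\kappa^{-2}t_{p-1}\le t_1\), the sequence \(\kappa^{2p}t_p\) increases to a finite positive limit. Hence
\[
\tau_p\asymp t_p\asymp\kappa^{-2p},\qquad\tau_pr_p^2\asymp p^{1+\varepsilon},\qquad r_p\asymp\log(t)^\alpha t^{-1/2}\quad(t_p<t\le t_{p+1}).\tag{S.1}
\]

Let \(A_p[h]\) be the average of \(h(Y_s)\) over block \(p\). Because \(t_p/\tau_p\) is bounded, the strong law at times \(t_{p-1}\) and \(t_p\) gives
\[
A_p[h]\to\mathbb E[h(Y_1)]\quad\text{almost surely, for each integrable }h.\tag{S.2}
\]
We write \(\ell_p(\theta)=A_p[l_\theta-l_0]\) and \(S_p=A_p[\dot l_0]\), so that \(w_p(\theta)=w_p(0)e^{\tau_p\ell_p(\theta)}\).

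The bound on \(N\) gives \(K>2L_\star/\kappa\). By considering the cube that contains the origin, we see that
\[
\text{if }\|x\|\le r,\text{ a family that fills }B_r(x)\text{ has a point of norm at most }2r/K\le\kappa r/L_\star.\tag{S.3}
\]

## S2 Preliminary results

### S2.1 The radii

**Lemma S1.** *There is a constant \(c>0\) such that, for all large \(p\) and every history of resets, both \(\kappa\epsilon_{p-1}\) and \(\kappa\xi_{p-1}\) belong to \(I_p:=[c\,r_p,\ \epsilon_p]\).*

*Proof.* We have \(\epsilon_{p-1}/\epsilon_p\to1\), \(r_p=o(\epsilon_p)\) and \(c_p\asymp p^\alpha\). This settles the claim for \(\kappa\epsilon_{p-1}\). It also settles the case of no reset before \(p\), in which \(\kappa\xi_{p-1}=\kappa^pc_{p-1}\asymp r_p\).

Otherwise let \(s\) be the last reset before \(p\), and let \(q=p-s\). Since \(c_1=1\),
\[
\kappa\xi_{p-1}=\kappa^qc_q\,\epsilon_s.\tag{S.4}
\]
From \(p\le2qs\) we get \(r_p\le2^\alpha r_qr_s\le C\kappa^qc_q\epsilon_s\), which is the lower bound.

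For the upper bound let \(\eta=(1+\kappa)/2<1\). The sequence \(\eta^{-k}\epsilon_k\) is eventually increasing and tends to infinity, so for large \(p\) its \(p\)-th term exceeds all earlier ones. Hence \(\kappa^qc_q\epsilon_s\le\eta^{p-s}\epsilon_s\le\epsilon_p\). ∎

### S2.2 The likelihood of a block

**Lemma S2.** *Assume A1, A2 and A5, and let \(\delta>0\) be small enough. Almost surely, \(\|S_p\|=o(r_p)\) and, for all large \(p\),*
\[
-\Lambda\|\theta\|^2\le\ell_p(\theta)-\theta^TS_p\le-\frac\lambda4\|\theta\|^2\qquad\text{for all }\theta\in B_\delta.
\]

*Proof.* Take \(\delta\) such that \(B_\delta\subset U\) and \(d^3\delta\,\mathbb E[m(Y_1)]<\lambda/4\). For \(\theta\in B_\delta\), Taylor's formula gives
\[
\big|l_\theta-l_0-\theta^T\dot l_0-\tfrac12\theta^T\ddot l_0\,\theta\big|\le d^3m\,\|\theta\|^3.\tag{S.5}
\]
Average this over block \(p\) and apply (S.2) to \(\ddot l_0\) and \(m\). For large \(p\) and all \(\theta\in B_\delta\), we obtain
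\[
\big|\ell_p(\theta)-\theta^TS_p+\tfrac12\theta^TV\theta\big|\le\frac\lambda4\|\theta\|^2.
\]
The two inequalities follow, since \(\lambda\|\theta\|^2\le\theta^TV\theta\le\Lambda\|\theta\|^2\).

As \(0\) minimizes KL, taking expectations in (S.5) shows that \(\mathbb E[\dot l_0(Y_1)]=0\). Therefore \(\mathbb E\|S_p\|^2\le C/\tau_p\) and, by (S.1),
\[
\mathbb E\sum_p\frac{\|S_p\|^2}{r_p^2}\le C\sum_pp^{-1-\varepsilon}<\infty.
\]
So \(\|S_p\|/r_p\to0\) almost surely. ∎

**Lemma S3.** *Assume A1, A2, A6 and (S), and let \(\delta>0\). There is \(b>0\) such that, almost surely, for all large \(p\), every particle \(\theta\) of block \(p\) outside \(B_\delta\) satisfies \(\ell_p(\theta)\le-b\).*

*Proof.* By (S), choose \(b>0\) with \(\mathrm{KL}(\theta)\ge\mathrm{KL}(0)+5b\) outside \(B_\delta\). Let \(X_\theta=\log(f_\theta/f_\star)+\mathrm{KL}(0)\). Then
\[
l_\theta-l_0=X_\theta-X_0,\qquad\mathbb E[X_0(Y_1)]=0,\qquad\mathbb E[e^{X_\theta(Y_1)}]\le e^{\mathrm{KL}(0)},
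\]
where the last bound holds because \(f_\theta\) is a probability density.

Let \(\bar X_\theta=k^{-1}\sum_{s\le k}X_\theta(Y_s)\) with \(k\ge2\). Jensen's inequality gives
\[
\mathbb E[e^{2\bar X_\theta}]=\mathbb E[e^{2X_\theta(Y_1)/k}]^k\le e^{2\mathrm{KL}(0)}.
\]
So, by the Cauchy–Schwarz inequality,
\[
\mathbb E[e^{X_\theta(Y_1)/k}]^k=\mathbb E[e^{\bar X_\theta}]\le e^{-4b}+e^{\mathrm{KL}(0)}\,\mathbb P(\bar X_\theta>-4b)^{1/2}.
\]
By A6 and the law of large numbers for \(X_0\), the last probability tends to zero as \(k\to\infty\), uniformly in \(\theta\notin B_\delta\). Fix \(k\) so that the right-hand side is at most \(e^{-3b}\) for all such \(\theta\). Markov's inequality then gives
\[
\mathbb P(A_p[X_\theta]>-2b)\le e^{2b\tau_p/k}e^{-3b\tau_p/k}=e^{-b\tau_p/k},\qquad\theta\notin B_\delta.
\]

Each of the \(2N+M\) particles of block \(p\) is independent of the observations in that block. Hence the probability that some particle \(\theta\notin B_\delta\) has \(A_p[X_\theta]>-2b\) is at most \((2N+M)e^{-b\tau_p/k}\), which is summable. The result follows from the Borel–Cantelli lemma and the fact that \(A_p[X_0]\to0\), by (S.2). ∎

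### S2.3 Comparison of weights

By a *posterior of block \(p\)* we mean one of the measures \(\tilde\pi_{t_p}^N\), \(\mu_p\) and \(\mu_p'\). Each has at most \(N+M\) atoms. Their masses are proportional to the weights multiplied by coefficients from a fixed finite subset of \((0,\infty)\).

**Lemma S4.** *Under the assumptions of Theorem 1, the following holds almost surely for all large \(p\). Let \(\rho\in I_p\), and let \(\theta\in B_{\rho/L_\star}\) be a particle of block \(p\).*

1. *Every particle \(\theta'\notin B_{\rho/2}\) of block \(p\) satisfies \(w_p(\theta')\le e^{-p}w_p(\theta)\).*
2. *A posterior of block \(p\) with an atom at \(\theta\) gives mass at most \(Ce^{-p}\) to the complement of \(B_{\rho/2}\).*
3. *If that posterior is supported in a ball of radius \(3\rho/\kappa\), then its mean lies in \(B_\rho\).*

*Proof.* Fix \(\delta\) as in Lemma S2. Uniformly over \(\rho\in I_p\), we have \(\rho\to0\) and \(\|S_p\|=o(\rho)\). Thus Lemma S2 gives
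\[
\ell_p(\theta)\ge-\Big(\frac\lambda{36}+o(1)\Big)\rho^2,\qquad
\ell_p(\theta')\le-\Big(\frac\lambda{16}-o(1)\Big)\rho^2\quad\text{if }\rho/2<\|\theta'\|\le\delta.
\]
By Lemma S3, and since \(\rho\to0\), the second bound also holds for particles outside \(B_\delta\). For large \(p\), (S.1) therefore yields
\[
\tau_p\big(\ell_p(\theta)-\ell_p(\theta')\big)\ge\frac{\lambda c^2}{30}\,\tau_pr_p^2\ge p.
\]
This proves part 1, and part 2 follows by summing over the atoms.

In part 3, every atom is within \(6\rho/\kappa\) of \(\theta\), and so has norm at most \(7\rho/\kappa\). The mean thus has norm at most \(\rho/2+7Ce^{-p}\rho/\kappa\), which is at most \(\rho\) for large \(p\). ∎

### S2.4 Exploration

**Lemma S5.** *Under C2, almost surely, \(\|\vartheta_p^{N+1}\|\le\kappa\epsilon_p/L_\star\) for infinitely many \(p\).*

*Proof.* Let \(\sigma=\|\Sigma_p\|^{1/2}\), so that \(\gamma_p\le\sigma\le C\), \(\det\Sigma_p\le\sigma^{2d}\) and \(\|\Sigma_p^{-1}\|\le C\sigma^{-2}\). Since \(g\) is bounded, the conditional density of \(\vartheta_p^{N+1}\) on \(B_{\epsilon_0}\) is at least
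\[
C^{-1}\sigma^{-d}(1+C\sigma^{-2})^{-(\nu+d)/2}=C^{-1}\sigma^\nu(\sigma^2+C)^{-(\nu+d)/2}.
\]
The conditional probability of the \(p\)-th event, given the past, is therefore at least \(\gamma_p^\nu\epsilon_p^d/C\). For large \(p\) we have \(\gamma_p^\nu\epsilon_p^d\ge\epsilon_p^{d+\beta}\asymp\log(p)/p\), so these conditional probabilities have an infinite sum.

The result follows from Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Section 12.15): events \(E_p\in\mathcal F_p\), for a filtration \((\mathcal F_p)\), occur infinitely often almost surely on \(\{\sum_p\mathbb P(E_p\mid\mathcal F_{p-1})=\infty\}\). ∎

## S3 Proof of Theorem 1

Fix an outcome for which the conclusions of Lemmas S4 and S5 hold. From here on the argument is deterministic.

**Step 1: \(\|\bar\vartheta_p\|\le\epsilon_p\) for all large \(p\).**

Let \(p\) be large, and let \(\rho=\kappa\epsilon_{p-1}\), which lies in \(I_p\) by Lemma S1. Call block \(p\) *good* if it has an auxiliary particle \(\theta\in B_{\rho/L_\star}\). We claim that then \(\|\bar\vartheta_p\|\le\rho\le\epsilon_p\).

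If \(\bar\vartheta_p\) is a particle of maximal weight, the claim follows from Lemma S4(1). Otherwise we are in the second case of C4, and \(\mu_p\) gives mass more than \(\Delta\) to \(B_{(1+\kappa)\epsilon_{p-1}}(\bar\vartheta_{p-1})\). By Lemma S4(2), this ball must meet \(B_{\rho/2}\). Since \(B_{\rho/2}\) has diameter \(\kappa\epsilon_{p-1}\),
\[
\theta\in B_{\rho/2}\subset B_{(1+2\kappa)\epsilon_{p-1}}(\bar\vartheta_{p-1}).
\]
Thus \(\theta\) is an atom of \(\mu_p'\). The last ball supports \(\mu_p'\) and has radius at most \(3\rho/\kappa\), so Lemma S4(3) proves the claim.

By C2 and (S.3), the bound \(\|\bar\vartheta_p\|\le\epsilon_p\) makes block \(p+1\) good. Lemma S5 provides arbitrarily late good blocks. Hence all late blocks are good, which proves Step 1.

**Step 2: there are finitely many resets.**

Let \(p\) be large and suppose that
\[
\|\hat\theta_{p-1}\|\le\xi_{p-1}.\tag{S.6}
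\]
Take \(\rho=\kappa\xi_{p-1}\), which lies in \(I_p\) by Lemma S1. By C1 and (S.3), \(\tilde\pi_{t_p}^N\) has an atom in \(B_{\rho/L_\star}\) and is supported in a ball of radius \(\rho/\kappa\). Lemma S4(3) gives
\[
\|\bar\theta_p\|\le\kappa\xi_{p-1}\le\epsilon_p.
\]
With Step 1 this yields \(\|\bar\theta_p-\bar\vartheta_p\|\le2\epsilon_p\), so there is no reset at \(p\). As \((c_q)\) is non-decreasing, it follows that \(\|\hat\theta_p\|\le\kappa\xi_{p-1}\le\xi_p\). By induction, (S.6) persists and no further reset occurs.

A reset at a large index \(s\) gives \(\|\hat\theta_s\|=\|\bar\vartheta_s\|\le\epsilon_s=\xi_s\), which is (S.6) for \(p=s+1\). Such a reset is therefore the last one.

**Step 3: the rate.**

By Step 2 and (S.4), or by \(\xi_p=\kappa^pc_p\) if there is no reset at all, we have \(\xi_p=O(r_p)\). For large \(p\), the absence of resets has two further consequences. First, \(\|\hat\theta_p\|\le\|\bar\vartheta_p\|+2\epsilon_p\to0\). Second, \(\hat\theta_{p+1}=\bar\theta_{p+1}\) is an average of points of \(B_{\xi_p}(\hat\theta_p)\), so that \(\|\hat\theta_{p+1}-\hat\theta_p\|\le\xi_p\). Since \(r_{k+1}/r_k\to\kappa<1\), we conclude that
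\[
\|\hat\theta_p\|\le\sum_{k\ge p}\xi_k=O(r_p).
\]
For \(t_p<t\le t_{p+1}\), every atom of \(\tilde\pi_t^N\) thus has norm at most \(\|\hat\theta_p\|+\xi_p=O(r_p)\). By (S.1), this is \(O(\log(t)^\alpha t^{-1/2})\). ∎

---

# Supplementary Material B: Complement of Section 3.3

We prove Proposition 1, keeping the notation above.

## B1 Well-specified models

Let \(R=\prod_{s\le t}(f_\theta/f_0)(Y_s)\). Since \(f_0=f_\star\), we have \(\mathbb E[R]\le1\). The inequalities of Jensen and Cauchy–Schwarz give
\[
e^{-t\,\mathrm{KL}(\theta)/2}\le\mathbb E[R^{1/2}]\le\mathbb E[\phi_t]^{1/2}+\mathbb E[(1-\phi_t)R]^{1/2}.
\]
By A4 there is a \(t\) for which the right-hand side is at most \(1/2\) for all \(\theta\notin B_\delta\). As \(\mathrm{KL}(0)=0\), this gives (S). ∎

## B2 Necessity of separation

We use two published results.

- A random walk \((T_n)\) whose steps are integrable with non-negative mean satisfies \(\sum_n\mathbb P(T_n\ge0)/n=\infty\) (Spitzer, 1956).
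- Let \(n\ge C_0k\), where \(C_0=10^{46}\). If \(n\) real numbers have a non-negative sum, then so does a fraction at least \(k/n\) of their \(k\)-element subfamilies (Pokrovskiy, 2015).

Write \(u_n=\mathbb P(T_n\ge0)\). By exchangeability, the second result gives \(u_n/n\le u_k/k\) for \(n\ge C_0k\). Take \(k=\tau_p\) and sum over \(C_0\tau_p\le n<C_0\tau_{p+1}\). As \(\tau_{p+1}/\tau_p\) is bounded, the first result yields
\[
\sum_pu_{\tau_p}=\infty.\tag{B.1}
\]

Suppose that (S) fails. Then there are a \(\delta>0\), small enough for Lemma S2, and points \(x_j\notin B_\delta\) with \(\mathrm{KL}(x_j)\to\mathrm{KL}(0)\). Let \(D_j=(X_{x_j}-X_0)(Y_1)\), with \(X_\theta\) as in the proof of Lemma S3. The exponential moment bound on \(X_\theta\) and the integrability of \(X_0\) make the positive parts \(D_j^+\) uniformly integrable. Also \(\mathbb E[D_j]\to0\), so \((D_j)\) is bounded in \(L^1\).

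Pass to a subsequence converging in law to some \(D\). Then \(\mathbb E[D^+]=\lim\mathbb E[D_j^+]\) and \(\mathbb E[D^-]\le\liminf\mathbb E[D_j^-]\), so \(D\) is integrable with \(\mathbb E[D]\ge0\). Let the steps of \((T_n)\) have the law of \(D\). By the portmanteau theorem, for each \(p\) there is a point \(z_p\) among the \(x_j\) with
\[
\mathbb P\big(\tau_p\ell_p(z_p)>-1\big)\ge u_{\tau_p}/2.
\]
The blocks are independent. By (B.1) and the second Borel–Cantelli lemma, almost surely \(\tau_p\ell_p(z_p)>-1\) for infinitely many \(p\).

Run Algorithm 1 under C1, C3 and C4\*, with \(M=2\), \(\Sigma_p\) the identity matrix and \(\vartheta_{p-1}^{N+2}=z_p\). Spread the points \(\vartheta_p^{1:N}\) as evenly as possible over the cubes of \(B_{\epsilon_p}(\bar\vartheta_p)\), giving each a norm of at least \(\epsilon_p/(2K)\). This is possible because the cubes have side \(2\epsilon_p/K\), and C2 then holds.

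The Student density is bounded, so \(\mathbb P(\|\vartheta_{p-1}^{N+1}\|<p^{-2})\) is summable. Hence, almost surely, for large \(p\) all auxiliary particles of block \(p\) have norm at least \(p^{-2}\). By Lemma S2, those in \(B_\delta\) satisfy
\[
\tau_p\ell_p(\theta)\le-\lambda\tau_pp^{-4}/8<-1.
\]
So, infinitely often, \(z_p\) outweighs all of them and \(\bar\vartheta_p\notin B_\delta\). We always have \(\|\hat\theta_p-\bar\vartheta_p\|\le2\epsilon_p\), and \(\xi_p\to0\) by Lemma S1. Therefore \(\tilde\pi_{t_p+1}^N(B_{\delta/2})=0\) for infinitely many \(p\). ∎

## B3 A model without separation

The example is built on the unfavourable "fair" games of Feller (1945). Let \(d=1\) and \(Y_s=(Z_s,W_s)\). Here \(Z_s\) is a uniform random sign, independent of \(W_s\), and
\[
\mathbb P(W_s>x)=\frac e{x\log^2x}\qquad(x\ge e),
\]
so that \(\mathbb E[W_s]=2e\). The reference measure is the law of \(Y_1\) plus a unit mass at an extra point \(y_0\). Thus \(f_\star=1\) away from \(y_0\), and \(f_\star(y_0)=0\).

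Let \(h(\theta)=\theta^2e^{-\theta^2}\) and \(\chi(\theta)=(|\theta|-1)^+\wedge1\), and define
\[
\log f_\theta(z,w)=z\sin\theta+\chi(\theta)(w-2e)-w-h(\theta).
\]
This is at most \(1-e<0\), so setting \(f_\theta(y_0)=1-\mathbb E[f_\theta(Y_1)]\) makes \(f_\theta\) a positive probability density. We have \(\mathrm{KL}(\theta)=2e+h(\theta)\). Thus A1 holds with \(\theta_\star=0\), and (S) fails.

On \([-1,1]\), the log-likelihood ratio \(Z_1\sin\theta-h(\theta)\) is bounded with bounded derivatives, \(\dot l_0(Y_1)=Z_1\) and \(\ddot l_0(Y_1)=-2\). Also \(f_\theta(y_0)\) is smooth on \((-1,1)\). This gives A3 and A5.

Write \(\bar Z_t\) and \(\bar W_t\) for the sample means. The supremum in A6 is at most \(|\bar Z_t|+|\bar W_t-2e|\), which tends to zero. A maximizer \(\theta\) of the likelihood on \([-1,1]\) satisfies \(\theta^2/e\le h(\theta)\le|\theta||\bar Z_t|\), which gives A7.

It remains to check A4. Let \(v=t/\log t\), with \(t\) large. Then \(\mathbb P(\max_{s\le t}W_s>v)=O(1/\log t)\). The sum \(\sum_{s\le t}(W_s\wedge v-2e)\) has mean \(-et/\log v\le-ev\) and variance \(O(tv/\log^2v)=o(v^2)\). By Chebyshev's inequality, the event
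\[
\Big\{\Big|\sum_{s\le t}Z_s\Big|\le t^{2/3},\quad\sum_{s\le t}(W_s-2e)\le-v\Big\}
\]
has probability tending to one. Let \(\phi_t\) be the indicator of its complement. When \(\phi_t=0\),
\[
\sum_{s\le t}\log\frac{f_\theta}{f_0}(Y_s)\le t^{2/3}-\big(\chi(\theta)+h(\theta)\big)\frac t{\log t}.
\]
Since \(\chi+h\) is bounded away from zero on \(\{|\theta|\ge\delta\}\), the right-hand side tends to \(-\infty\) uniformly on that set. This proves A4. ∎
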